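# Smoothed Analysis of Amortized Optimization for Inverse Problems: Only the Jumps Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-convex reconstruction loss can be minimized by slowly raising the weight of the prior and warm-starting gradient descent. Global guarantees for such methods assume that the global minimizer is well conditioned and moves at bounded speed. We prove that Gaussian noise supplies both properties. For denoising with any prior whose log-density has bounded second and fourth derivatives, with high probability every global minimizer on the regularization path has a polynomially bounded condition number, and the path consists of polynomially many Lipschitz arcs. The same holds for every smooth homotopy after a small random quadratic is added. Hence warm-started gradient descent finds the global minimizer in polynomial time whenever the path is merely continuous. Without noise, this can take exponentially many queries. We also determine the cost of discontinuities: in dimension $n$ and at unit scale, jumps of length $J\le1$ cost $\exp(\widetilde\Theta(nJ^2))$ queries, by a new algorithm and a matching lower bound.

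## 1 Introduction

In an inverse problem, an unknown image $x^\natural\in\mathbb R^n$ is observed through
$$y=f(x^\natural)+e,$$
where the operator $f$ is known and $e$ is noise. Deep generative models are effective priors for this task (Bora et al., 2017). A normalizing flow $G$ provides an explicit density $p_G$, so the image can be estimated by maximum a posteriori (MAP) estimation (Asim et al., 2020; Whang et al., 2021):
$$x^*(\lambda)\in\operatorname*{argmin}_x\ \mathcal L_{\rm MAP}(x;\lambda),\qquad \mathcal L_{\rm MAP}(x;\lambda)=\tfrac12\|y-f(x)\|^2+\lambda R(x).\tag{1}$$
Here $R=-\log p_G$ up to an additive constant.

The loss (1) is non-convex. Liu, Yang, Zhang and Lei (2023) proposed AIPO, which raises $\lambda$ from $0$ to a target $\Lambda$ in small steps and starts each step from the previous solution. They proved that it finds the global minimizer under three assumptions: the loss is smooth, a local error bound holds around $x^*(\lambda)$ uniformly in $\lambda$, and $x^*(\lambda)$ is unique and Lipschitz in $\lambda$.

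The last two assumptions concern the unknown solution, and the running time depends on their constants. For a given prior, these constants could be exponentially bad or could fail to exist. Continuation thus has three apparent ways to fail. The minimizer may become degenerate, it may move too fast, or it may jump.

In this paper we show that on noisy data only the third occurs, and we determine its cost.

1. **Conditioning is automatic** (Theorem 3.4). With high probability, the Hessian is bounded below by an inverse polynomial at all global minimizers and all parameter values at once. There are polynomially many jumps, and between them the path has polynomially bounded speed.
2. **Continuity suffices** (Corollaries 3.5 and 4.1). If the path is continuous, AIPO reaches the global minimizer in polynomial time. Without noise, no algorithm has this guarantee (Proposition 4.2).
3. **The largest jump determines the complexity** (Theorems 3.6 and 4.3). At unit scale, jumps of length at most $J$ can be crossed with $\exp(O((nJ^2+\log n)\log n))$ queries. For $(\log n)^{5/2}/\sqrt n\le J\le1$, every algorithm needs $\exp(\Omega(nJ^2/\log^3n))$ queries.

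For denoising, the results concern (1) itself and the only randomness is the measurement noise. For other problems, the upper bounds hold after a small random quadratic is added. They apply to any smooth one-parameter family of objectives.

Section 2 reviews earlier work. Section 3 states the general results, and Section 4 applies them to inverse problems and gives the lower bounds. Section 5 concludes. Complete proofs are in the appendices.

## 2 Backgrounds

### 2.1 Continuation Methods

Following minimizers through a family of problems is classical (Allgower and Georg, 1990; Guddat et al., 1990). Its global guarantees for non-convex learning problems rest on quantitative conditions on the landscape, which are assumed or verified in a particular model. Examples are graduated optimization (Hazan et al., 2016), surfing (Song et al., 2019), and the theorem of Liu et al. (2023), which is our starting point. Yi et al. (2026) give a recent analysis of smoothing homotopies. We assume only bounds on the size and derivatives of the objective.

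### 2.2 Generic Behavior of Minimizers

After a generic perturbation, a single problem has a unique and nondegenerate minimizer (Drusvyatskiy et al., 2016; Cox, 2020). Singularity theory describes generic one-parameter families (Guddat et al., 1990). In the closely related setting of distance functions, the cut locus locally has finite hypersurface measure, and its conjugate points have codimension at least two (Itoh and Tanaka, 1998, 2001; Li and Nirenberg, 2005).

These results predict the qualitative picture in Theorem 3.4, but they give no polynomial running time. General quantitative forms of Sard's theorem lose factors exponential in the dimension (Yomdin and Comte, 2004). Our bounds are polynomial because we count only points that are almost globally optimal.

### 2.3 Smoothed Analysis

Smoothed analysis began with a parametric simplex method (Spielman and Teng, 2004). The closest algorithmic result to ours is due to Li and Singer (2018). They show that the Lasso path, which is exponential in the worst case (Mairal and Yu, 2012), has polynomially many pieces once the design matrix is perturbed. Bürgisser and Cucker (2011) treat homotopies for complex polynomial systems, and Cortild and Cartis (2026) show that quadratic perturbations improve the rates of standard methods on convex problems. We know of no earlier polynomial bound for the path of global minimizers of an arbitrary smooth non-convex family.

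Our proofs borrow three ideas. Counting contact points of paraboloids by a change of variables is the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995). Here it plays the role of the isolation lemmas of discrete optimization (Beier and Vöcking, 2006). The observation that global minimality limits the cubic Taylor term, and so suppresses small eigenvalues, appears in the physics of disordered media (Gurarie and Chalker, 2003). The lower bounds hide a small region from the algorithm, in the manner of Nemirovski and Yudin (1983).

## 3 Methodology

Norms are Euclidean or operator norms, $B_r$ is the closed ball of radius $r$ about the origin, and $\|u\|_H^2=u^\top Hu$. The letters $c,C$ denote positive absolute constants.

### 3.1 A Normal Form for MAP Estimation

We study the family
$$F_t(x)=U_t(x)+\frac s2\|x-w\|^2,\qquad t\in[0,1],\tag{2}$$
where $U$ is deterministic, $w\sim\mathcal N(0,I_n)$, and $s$ is uniform on $[1,2]$ and independent of $w$. In denoising, $w$ is the measurement noise and $s$ only reparametrizes $\lambda$; see Section 4.2.

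Let $X_t$ be the set of global minimizers of $F_t$. We call $t$ a *tie* if $X_t$ has more than one point. By compactness, the minimizer is continuous on any interval without ties. A jump at time $t$ has length at most $\operatorname{diam}X_t$.

### 3.2 Amortized Optimization

The following is the AIPO iteration, written for (2). The smoothness constant $L$ is defined below.

> **Algorithm 1** (warm-started gradient descent)
>
> **Input:** a starting point $x$, a final time $\bar t\in(0,1]$, and integers $N,K,K'$.
>
> 1. For $j=1,\dots,N$, repeat $K$ times: $x\leftarrow x-\frac1{3L}\nabla F_{j\bar t/N}(x)$.
> 2. Take $K'$ more such steps on $F_{\bar t}$ and return $x$.

Algorithm 2, given in Appendix B, also searches along the eigenvectors of the Hessian that have small eigenvalues. This allows it to cross jumps.

### 3.3 Theoretical Analysis

Fix a failure probability $\delta\in(0,1/2)$.

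**Assumption 3.1** (smoothness). The map $(t,x)\mapsto U_t(x)$ is continuous and nonnegative. Each $U_t$ is $C^4$, with $\|\nabla^2U_t\|\le L$ and $\|\nabla^4U_t\|\le M$ on $\mathbb R^n$.

**Assumption 3.2** (scale). For some $D$ with $D^2\ge\max\{4n,\,8\log(8/\delta)\}$, we have $U_t(0)\le D^2/2$ and
$$\|\nabla U_t(x)-\nabla U_{t'}(x)\|\le V|t-t'|\qquad(x\in B_{4D},\ \ t,t'\in[0,1]).$$

We enlarge the constants so that $L,V\ge1$ and $M\ge D^{-2}$. With $c$ sufficiently small, put
$$\gamma=\frac{c\,\delta^2}{D^8V^2M},\qquad L_3=2\sqrt{LM},\qquad r_0=\frac{\gamma}{2L_3},\qquad\kappa=\max\{D,L,M,V,1/\delta\}.$$
Both $\gamma$ and $r_0$ lie in $[\kappa^{-C},1]$.

**Remark 3.3.** The assumptions do not mention minimizers, and $F_t$ may have exponentially many local minima. The dependence on $t$ need not be linear, so Gaussian smoothing of a smooth objective is also covered. If $U_t=(1-t)U_0+tU_1$, we may take $V=10LD$, because $\|\nabla U_t(0)\|^2\le2LU_t(0)$.

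Our main result is the following.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\|w\|\le D$ and the following hold.*

*(i) $\nabla^2F_t(x)\succeq\gamma I$ for every $t\in[0,1]$ and every $x\in X_t$.*

*(ii) There are at most $CD^6V^2M/\delta^2$ ties.*

*(iii) Every continuous curve $t\mapsto x(t)\in X_t$ on an interval is $(3V/\gamma)$-Lipschitz.*

*Proof sketch.* Move $w$ slightly toward an almost globally optimal critical point, and increase $s$ to match. The point becomes a global minimizer, and its Hessian gains a multiple of the identity. Since there is almost surely one global minimizer, a change of variables bounds the expected number of the original points. At a fixed time, those with an eigenvalue below $\varepsilon$ number $O(\varepsilon^2D^4)$ in expectation. One factor $\varepsilon$ comes from the Jacobian and the other from the range of $s$.

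On the other hand, a global minimizer with smallest eigenvalue $\varepsilon$ persists as such a point for a time of order $\varepsilon^{3/2}$. A bound on the third derivative alone would give $\varepsilon^2$, which is too short. The gain comes from global minimality, which makes the cubic term small in flat directions. The probability that a bad time exists is therefore of order $\varepsilon^2/\varepsilon^{3/2}=\sqrt\varepsilon$. ∎

**Corollary 3.5.** *On $\mathcal E$, let $x(t)\in X_t$ be continuous on $[0,\bar t]$, and let $\varepsilon\in(0,1)$. Start Algorithm 1 within $r_0/2$ of $x(0)$, with*
$$N=\lceil12VL_3/\gamma^2\rceil,\qquad K=\lceil6L/\gamma\rceil,\qquad K'=\lceil(6L/\gamma)\log(1/\varepsilon)\rceil.$$
*It returns a point within $\varepsilon$ of the global minimizer $x(\bar t)$, using at most $\kappa^C\log(2/\varepsilon)$ gradients.*

Discontinuous paths can be followed too, at a cost governed by the length of the jumps.

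**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold. Fix $J\ge0$ and $\varepsilon\in(0,1)$, and let $\bar t\in(0,1]$ depend only on $s$. Start Algorithm 2 within $r_0$ of $X_0$. It evaluates the functions $F_t$ and their first two derivatives at most*
$$\exp\!\big(C(D^2MJ^2+\log\kappa)\log\kappa\big)+\kappa^C\log(1/\varepsilon)$$
*times. With probability at least $1-2\delta$, the following holds: if $\operatorname{diam}X_t\le J$ for all $t\le\bar t$, then the output is within $\varepsilon$ of the global minimizer of $F_{\bar t}$.*

*Proof sketch.* Competing minimizers within distance $J$ lie in a thin ellipsoid. On this ellipsoid, the objective is strongly convex in the directions orthogonal to the eigenvectors with eigenvalue $O(MJ^2)$. The counting argument above shows that there are $O(D^2MJ^2+\log\kappa)$ such eigenvectors. We enumerate a net of their span and solve a convex problem in the other directions. ∎

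## 4 Applications to Inverse Problems

### 4.1 Setup

Let $R\ge0$ be $C^4$, with $\|\nabla^2R\|\le L_R$ and $\|\nabla^4R\|\le M_R$. We say that $R$ has *unit scale* if it is smooth, $e^{-R}$ is integrable, $R(0)\le Cn$, and $L_R,M_R\le C$.

In the lower bounds, the algorithm knows $y$ and may be randomized and adaptive. A query returns $R$ and all its derivatives at one point.

### 4.2 Denoising

Let $y=x^\natural+\sigma w$, where $x^\natural$ is arbitrary. Set $U_t(x)=2t\Lambda\sigma^{-2}R(x^\natural+\sigma x)$. Then
$$F_t(x)=\frac s{\sigma^2}\,\mathcal L_{\rm MAP}\Big(x^\natural+\sigma x;\ \frac{2t\Lambda}s\Big).\tag{3}$$
For every $s$, the times $t\le\bar t=s/2$ correspond to $\lambda\in[0,\Lambda]$. Up to the normalization of Section 3.3, the assumptions hold with
$$L=2\Lambda L_R,\qquad M=2\Lambda\sigma^2M_R,\qquad V=10LD,\qquad D^2=O\big(n+\Lambda R(x^\natural)/\sigma^2+\log(1/\delta)\big).$$
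Below, poly denotes a polynomial in $n,L_R,M_R,R(x^\natural),\Lambda^{\pm1},\sigma^{\pm1}$ and $1/\delta$.

**Corollary 4.1.** *With probability at least $1-\delta$ over the noise alone, the denoising loss (1) has the following properties on $[0,\Lambda]$.*

*(i) It is $(1/\mathrm{poly})$-strongly convex within distance $1/\mathrm{poly}$ of each global minimizer.*

*(ii) The global minimizer is unique for all but $\mathrm{poly}$ values of $\lambda$, and is $\mathrm{poly}$-Lipschitz between them.*

*(iii) If there is a continuous path of global minimizers, AIPO started at $y$ finds its endpoint to accuracy $\varepsilon$ with $\mathrm{poly}\cdot\log(2/\varepsilon)$ gradients.*

Thus a bound on the fourth derivative gives the error bound assumed by Liu et al. (2023), with polynomial constants. Their Lipschitz assumption reduces to uniqueness. The noise is essential for this.

**Proposition 4.2.** *Let $y=0$ and $\Lambda=1$. There is a random unit-scale prior for which $x^*(\lambda)$ is unique and continuous on $[0,1]$, but any algorithm making $Q$ queries comes within $1/2$ of $x^*(1)$ with probability at most $(Q+1)e^{-n/8}$.*

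Now take a unit-scale prior, $x^\natural=0$, $\sigma=\Lambda=1$ and constant $\delta$. At constant or inverse-polynomial accuracy, Theorem 3.6 costs $\exp(O((nJ^2+\log n)\log n))$ queries. The exponent is optimal up to logarithmic factors.

**Theorem 4.3.** *Let $(\log n)^{5/2}/\sqrt n\le J\le1$ and $y\sim\mathcal N(0,I_n)$. For large $n$, there is a random unit-scale prior, independent of $y$, with the following properties.*

*(i) For all $y$ and all $\lambda\in[0,1]$, the set of global minimizers has diameter at most $J$.*

*(ii) If an algorithm makes at most $\exp(cnJ^2/\log^3n)$ queries, then with probability $1-o(1)$ its output is at distance at least $cJ/\log n$ from every global minimizer at $\lambda=1$.*

### 4.3 Noisy Compressed Sensing and Inpainting

Here $f(x)=Ax$ and $A$ has a kernel. Measurement noise cannot remove degeneracy: if $R$ attains its minimum on a large ball, the Hessian at a minimizer can vanish on $\ker A$. We therefore draw $(w,s)$ ourselves and follow
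$$\mathcal L_{\rm MAP}(x;t\Lambda)+\frac{\alpha s}2\|x-w\|^2\tag{4}$$
for a small $\alpha>0$. After division by $\alpha$, this has the form (2). So Theorems 3.4 and 3.6 and Corollary 3.5 hold for every fixed $A$ and $y$, with $\kappa$ polynomial in $1/\alpha$ and the size of the data.

A global minimizer of (4) at $t=1$ has MAP loss within $\alpha\|x^*(\Lambda)-w\|^2$ of the optimum. At $t=0$, (4) is a strongly convex quadratic. One linear solve therefore replaces the constrained non-convex problem with which AIPO is initialized. The hypothesis on jumps now refers to the path of (4).

**Remark 4.4.** For general homotopies, $s$ must be random. Take $n=1$, fix $s=1$, and let $U_t(x)+x^2/2=\Phi(x)-tx$ up to a constant. Here $\Phi$ is smooth and convex, equals $x^4$ near $0$, and has $\Phi''=2$ far away. For every $w\in[-1,0]$, the minimizer is degenerate at $t=-w$.

## 5 Conclusions

Under Gaussian noise, the path of global minimizers of any smooth objective is polynomially well conditioned and has polynomially many pieces. Jumps are the only obstruction to following it, and at unit scale their length determines the logarithm of the query complexity up to logarithmic factors.

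The polynomials are large and have not been optimized. Flows with ReLU layers must be smoothed before the results apply. The lower bounds concern access to the log-density and its derivatives, rather than to the weights of a flow. We make no claim about the length of the jumps for a particular trained prior.

## Appendix A. Omitted Proofs

We first record some consequences of the assumptions. We have $\|\nabla^2F_t\|\le3L$. Landau's inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$, applied along lines, gives $\|\nabla^3F_t\|\le L_3$. A difference quotient with step $|t-t'|^{1/2}$ then gives
$$\|\nabla^2F_t(x)-\nabla^2F_{t'}(x)\|\le(2V+L_3)|t-t'|^{1/2}\qquad(x\in B_{3D}).\tag{5}$$

In Section A.1 we use only the weaker bound $U_t(0)\le D^2$. Comparison with the origin shows that $\|x-w\|^2\le2D^2+\|w\|^2$ for $x\in X_t$. If $\|w\|\le D$, then
$$X_t\subset B_{3D},\qquad F_t(z)\ge F_t(0)+3D^2\quad\text{for }z\notin B_{4D}.\tag{6}$$

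### A.1 Proof of Theorem 3.4

Call $x$ *$\theta$-optimal* for $F_t$ if $\nabla F_t(x)=0$, $\nabla^2F_t(x)\succeq0$, and
$$F_t(z)+\frac\theta2\|z-x\|^2\ge F_t(x)\qquad\text{for all }z\in\mathbb R^n.$$
Let $Z_t(\theta)$ be the set of $\theta$-optimal points in $B_{4D}$. The proof uses three lemmas. The first two count these points, and the third produces them.

Fix $t$ and write $U=U_t$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. For $s>0$, define
$$Y_s(x)=x+\frac{\nabla U(x)}s,\qquad H_s(x)=\nabla^2U(x)+sI,\qquad\pi_s(x)=\varphi(Y_s(x))\det\frac{H_s(x)}s,$$
$$\mathcal C_s=\Big\{x:\ U(z)\ge U(x)+\langle\nabla U(x),z-x\rangle-\frac s2\|z-x\|^2\ \text{ for all }z\Big\}.$$
The sets $\mathcal C_s$ are closed and increase with $s$. Expanding the square shows that $x$ is $\theta$-optimal exactly when $Y_s(x)=w$, $H_s(x)\succeq0$ and $x\in\mathcal C_{s+\theta}$.

The Jacobian matrix of $Y_s$ is $H_s/s$. For a Borel set $S\subset\{H_s\succeq0\}$ and a Borel function $g\ge0$, the area formula gives
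$$\mathbb E_w\sum_{x\in S:\ Y_s(x)=w}g(x)=\int_Sg\,\pi_s\,dx.\tag{7}$$
If $x$ is a global minimizer, then $sx$ is a subgradient of the finite convex function $w\mapsto\max_z\{s\langle w,z\rangle-U(z)-s\|z\|^2/2\}$. So the minimizer is unique for almost every $w$, and (7) yields
$$\int_{\mathcal C_s}\pi_s\,dx=1\qquad\text{for every }s>0.\tag{8}$$

**Lemma A.1.** *Let $s\ge1$ and $\theta>0$. If $H_s(x)$ has eigenvalues $\mu_1,\dots,\mu_n\ge0$, then*
$$\pi_s(x)\le e^{\theta(n+\|x\|^2/2)}\Big(\prod_i\frac{\mu_i}{\mu_i+\theta}\Big)\pi_{s+\theta}(x).$$
*On $B_{4D}$, the exponential factor is at most $e^{9\theta D^2}$.*

*Proof.* We have $Y_{s+\theta}(x)=(1-a)Y_s(x)+ax$ with $a=\theta/(s+\theta)\le\theta$. By convexity, $\|Y_{s+\theta}(x)\|^2\le\|Y_s(x)\|^2+\theta\|x\|^2$. This bounds the ratio of the Gaussian factors. The ratio of the determinants is $(1+\theta/s)^n\prod_i\mu_i/(\mu_i+\theta)$. ∎

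**Lemma A.2.** *Fix $t$. In (a) and (b), also fix $s\in[1,2]$.*

*(a) For $\theta>0$ and an integer $k\ge0$, the expected number of points of $Z_t(\theta)$ whose Hessian has at least $k$ eigenvalues in $[0,\theta]$ is at most $2^{-k}e^{9\theta D^2}$.*

*(b) For $0<\theta\le D^{-2}$, we have $\mathbb E_w|Z_t(\theta)\setminus X_t|\le C\theta D^2$.*

*(c) For $0<\theta\le1/(2D^2)$, we have*
$$\mathbb E_{w,s}\,\big|\{x\in Z_t(\theta):\lambda_{\min}(\nabla^2F_t(x))\le\theta\}\big|\le C\theta^2D^4.$$

*Proof.* (a) At these points, the product in Lemma A.1 is at most $2^{-k}$. Apply (7) at $s$ and (8) at $s+\theta$.

(b) The same argument, summed over all $\theta$-optimal points in $\mathbb R^n$, gives
$$\mathbb E_w\sum_xe^{-\theta\|x\|^2/2}\le e^{\theta n}.$$
The global minimizer $x^*$ satisfies $\mathbb E\|x^*\|^2\le2(2D^2+n)+2n\le5D^2$. It therefore contributes at least $1-5\theta D^2/2$ in expectation. Each other point of $Z_t(\theta)$ contributes at least $e^{-8}$. Subtracting proves the claim.

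(c) Put $\tau=1/(2D^2)$ and $b(x)=-\lambda_{\min}(\nabla^2U(x))$. For $x\in B_{4D}$, let
$$I_x=\{s\in[1,2]:\ b(x)\le s\le b(x)+\theta,\ \ x\in\mathcal C_{s+\theta}\}.$$
By (7), the expectation equals $\int_{B_{4D}}\int_{I_x}\pi_s(x)\,ds\,dx$.

Let $s\in I_x$ and $s'\in[b(x)+2\tau,\,b(x)+3\tau]$. Then $\theta\le\tau\le s'-s\le3\tau$, so $x\in\mathcal C_{s'}$ and $s'\in[1,3]$. Apply Lemma A.1 with increment $s'-s$, keeping only the factor of the smallest eigenvalue. This gives $\pi_s(x)\le e^{14}(\theta/\tau)\pi_{s'}(x)$. Average over $s'$, and integrate over $I_x$, whose length is at most $\theta$:
$$\int_{I_x}\pi_s(x)\,ds\le e^{14}\frac{\theta^2}{\tau^2}\int_1^3\pi_{s'}(x)\mathbf 1\{x\in\mathcal C_{s'}\}\,ds'.$$
Now integrate over $x$ and use (8). ∎

**Lemma A.3.** *Let $\|w\|\le D$ and $x_0\in X_{t_0}$. Suppose that $H=\nabla^2F_{t_0}(x_0)\succeq\mu I$ with $0<\mu\le1$, and put $r=\frac12\sqrt{\mu/M}$.*

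*(a) For $\|u\|\le r$, the increment $g(u)=F_{t_0}(x_0+u)-F_{t_0}(x_0)$ lies between $\frac13\|u\|_H^2$ and $\frac23\|u\|_H^2$.*

*(b) Suppose that $\beta:=V|t-t_0|\le\mu r/6$. Then there is $x_1\in Z_t(8\beta/r)$ with $\|x_1-x_0\|\le3\beta/\mu$ and $F_t(x_1)\le F_t(x_0)$.*

*(c) If moreover $\mu=\lambda_{\min}(H)$, then $\lambda_{\min}(\nabla^2F_t(x_1))\le7\mu$.*

*Proof.* (a) Let $T=\nabla^3F_{t_0}(x_0)$. For all real $a$, global minimality gives
$$0\le g(au)\le\frac{a^2}2\|u\|_H^2+\frac{a^3}6T[u,u,u]+\frac{a^4}{24}M\|u\|^4.$$
Divide by $a^2$. The resulting quadratic is nonnegative, so its discriminant gives
$$\tfrac16|T[u,u,u]|\le\sqrt{M/12}\,\|u\|_H\|u\|^2.$$
If $\|u\|\le r$, then $\sqrt M\|u\|^2\le\frac12\|u\|_H$. Hence
$$\big|g(u)-\tfrac12\|u\|_H^2\big|\le\Big(\frac1{2\sqrt{12}}+\frac1{96}\Big)\|u\|_H^2\le\tfrac16\|u\|_H^2.$$

(b) Since $r\le D/2$, the ball $x_0+B_r$ lies in $B_{4D}$, where $F_t-F_{t_0}$ is $\beta$-Lipschitz. Let $x_1=x_0+u$ minimize $F_t$ on this ball. Then
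$$0\ge F_t(x_1)-F_t(x_0)\ge\tfrac13\|u\|_H^2-\beta\|u\|.$$
Thus $\|u\|\le3\beta/\mu\le r/2$ and $\|u\|_H^2\le\mu r^2/4$. In particular, $x_1$ is a local minimizer of $F_t$.

It remains to compare $x_1$ with points $z$ outside the ball. If $z\in B_{4D}$, then $\|z-x_1\|\ge\frac12\|z-x_0\|\ge r/2$, and so
$$F_t(z)-F_t(x_1)\ge F_t(z)-F_t(x_0)\ge-\beta\|z-x_0\|\ge-\frac{4\beta}r\|z-x_1\|^2.$$
If $z\notin B_{4D}$, then (6) gives $F_t(x_1)\le F_t(x_0)\le F_t(0)+3D\beta\le F_t(z)$.

(c) Let $v$ be a unit eigenvector of $H$ for $\mu$, and let $a=r/2$. Then $\|u\pm av\|\le r$ and $\|u\pm av\|_H^2\le\mu r^2$. By (a),
$$F_t(x_1\pm av)-F_t(x_1)\le g(u\pm av)+\beta a\le\tfrac34\mu r^2=3\mu a^2.$$
By Taylor's theorem, the sum of the two left sides is at least $a^2v^\top\nabla^2F_t(x_1)v-Ma^4/12$. Hence $v^\top\nabla^2F_t(x_1)v\le6\mu+\mu/192$. ∎

We can now prove the theorem.

*Proof of Theorem 3.4.* Gaussian concentration gives $\mathbb P(\|w\|>D)\le e^{-D^2/8}\le\delta/8$.

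**Step 1: small positive eigenvalues.** For $\varepsilon\le1/(14D^2)$, let $A_\varepsilon$ be the event that $\|w\|\le D$ and that some global minimizer, at some time $t_0$, has smallest Hessian eigenvalue in $(\varepsilon/2,\varepsilon]$. Put
$$h=\frac{\varepsilon^{3/2}}{34V\sqrt M}\le1.$$
On $A_\varepsilon$, Lemma A.3 applies to every $t\in[0,1]$ with $|t-t_0|\le h$. For each such $t$, the set $Z_t(7\varepsilon)$ contains a point with smallest eigenvalue at most $7\varepsilon$. These times have measure at least $h$. Integrating Lemma A.2(c) over $t$ gives $h\,\mathbb P(A_\varepsilon)\le C\varepsilon^2D^4$, that is,
$$\mathbb P(A_\varepsilon)\le CD^4V\sqrt{M\varepsilon}.\tag{9}$$
The sum over $\varepsilon=\gamma,\gamma/2,\gamma/4,\dots$ is at most $\delta/4$ when the constant in $\gamma$ is small.

**Step 2: zero eigenvalues.** For each closed ball $B$ with rational center and positive rational radius, fix a smooth $P_B:\mathbb R^n\to[0,1]$ that has bounded derivatives and vanishes exactly on $B$. Since $U_t(0)+P_B(0)\le D^2$, Step 1 also applies to $U_t+P_B$, with other values of $L$ and $M$.

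Almost surely on $\{\|w\|\le D\}$, the following two statements hold for $P=0$ and for every $P=P_B$.

- Among all global minimizers of all the functions $F_t+P$, the positive values of the smallest Hessian eigenvalue are bounded away from zero. This follows from (9) and the Borel–Cantelli lemma.
- For rational $t$, all critical points of $F_t+P$ are nondegenerate. This is Sard's theorem for the corresponding map $Y_s$.

Fix such an outcome, and suppose that $x_0\in X_{t_0}$ has a singular Hessian. By the first statement with $P=0$ and continuity of the Hessian, there is a rational ball $B\ni x_0$ such that every point of $X_{t_0}\cap B$ has a singular Hessian. These points are exactly the global minimizers of $F_{t_0}+P_B$. Their Hessians remain singular, because $\nabla^2P_B=0$ on $B$.

Take rational $t_j\to t_0$ and global minimizers $x_j$ of $F_{t_j}+P_B$. A subsequence converges to a global minimizer of $F_{t_0}+P_B$. Along it, the smallest eigenvalues are positive by the second statement, and tend to zero by (5). This contradicts the first statement. Hence, with probability at least $1-\delta/2$, we have $\|w\|\le D$ and (i) holds. Call this event $\mathcal E_1$.

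**Step 3: ties.** On $\mathcal E_1$, use Lemma A.3 with $\mu=\gamma$. By part (a), distinct points of $X_t$ are more than $r$ apart. Divide $[0,1]$ into $N$ equal intervals, with $N$ large. If the interval starting at $t_j$ contains a tie, part (b) gives two distinct points of $Z_{t_j}(8V/(Nr))$. Almost surely, at most one of them is in $X_{t_j}$.

By Lemma A.2(b), the expected number of intervals containing a tie, counted on $\mathcal E_1$, is at most $CVD^2/r$. Letting $N\to\infty$, Fatou's lemma gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_1}\cdot\#\text{ties}\big]\le CVD^2/r\le CD^6V^2M/\delta.$$
Markov's inequality proves (ii) outside a further event of probability $\delta/2$.

**Step 4: speed.** Fix $t_0$. For $t$ close to $t_0$, continuity gives $\|u\|\le r$, where $u=x(t)-x(t_0)$. Then
$$0\ge F_t(x(t))-F_t(x(t_0))\ge\frac\gamma3\|u\|^2-V|t-t_0|\,\|u\|.$$
So the pointwise Lipschitz constant is at most $3V/\gamma$ at every point of the interval, which proves (iii). ∎

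### A.2 Proofs of Corollaries 3.5 and 4.1

On $\mathcal E$, the Hessian of $F_t$ lies between $(\gamma/2)I$ and $3LI$ on $x(t)+B_{r_0}$. In this ball, a gradient step multiplies the distance to $x(t)$ by at most $1-\gamma/(6L)$. So $K$ steps at least halve it. Between consecutive stages, $x(t)$ moves by at most $3V/(\gamma N)\le r_0/2$.

By induction, each stage starts within $r_0$ of its target and ends within $r_0/2$. The last $K'$ steps reduce the error to at most $\varepsilon$. This proves Corollary 3.5.

Parts (i) and (ii) of Corollary 4.1, and the Lipschitz bound on continuous paths, follow from Theorem 3.4 and (3). These conclusions do not involve $s$, so they hold with probability at least $1-\delta$ over $w$. Since $x^*(0)=y$, the induction above, applied to $\mathcal L_{\rm MAP}$, proves (iii). ∎

### A.3 Proof of Proposition 4.2

Let $b:[-1,1]\to[0,1]$ be smooth, vanish on $[-1,1/2]$, and equal $1$ exactly at $1$. For a uniformly random unit vector $u$, set
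$$R(x)=\frac{\|x\|^2}2+3e^{-\|x\|^2/2}+e^{-1/\|x\|}\Big(1-b\Big(\frac{\langle u,x\rangle}{\|x\|}\Big)\Big).$$
The last term is extended by zero at the origin, where all its derivatives vanish. The $j$th derivative of $x/\|x\|$ has norm at most $C_j\|x\|^{-j}$, so $R$ has unit scale.

The last term is nonnegative and vanishes exactly on the ray through $u$. Minimizing along this ray gives the unique minimizer
$$x^*(\lambda)=\Big(2\log\max\Big\{1,\frac{3\lambda}{1+\lambda}\Big\}\Big)^{1/2}u.$$
It is continuous, and $\|x^*(1)\|>0.9$. Every point within $1/2$ of $x^*(1)$ lies in the cone $\{x\ne0:\langle u,x\rangle\ge\|x\|/2\}$.

Outside this cone, the oracle's answers equal those for $b\equiv0$. Run the algorithm with the latter answers. Its $Q$ queries and its output are then independent of $u$, and each lies in the cone with probability at most $e^{-n/8}$. If none does, the true run is identical and fails. ∎

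### A.4 Proof of Theorem 4.3

We build a convex loss that has many flat coordinates at its minimizer, and hide small wells in those coordinates. For a small absolute $c_0$, put
$$\nu=\frac{c_0}{\log n},\qquad\varepsilon=\nu^3J^2,\qquad k=\varepsilon n.$$
The hypothesis on $J$ gives $\nu k\to\infty$. Choose $a\in[1/(8\nu\sqrt n),\,1/(4\nu\sqrt n)]$ with $1/(2a)$ an integer, and set
$$\rho=4a\sqrt{\nu k}\in[\nu J/2,\ \nu J],\qquad d=2\varepsilon a^2k=\frac{\varepsilon\rho^2}{8\nu}\le\frac{\rho^4}2.$$

**The convex loss.** Choose a smooth even $\Phi$ with $\Phi(0)=0$ and $\nu\varepsilon\le\Phi''\le2$, whose third and fourth derivatives are bounded by an absolute constant, and such that
$$\Phi''=\varepsilon\text{ on }[0,1],\quad\Phi''\le\varepsilon\text{ on }[1,2],\quad\Phi''=\nu\varepsilon\text{ on }[2,4],\quad\Phi''=2\text{ on }[5,\infty).$$
Let $R_0(x)=\sum_i(\Phi(x_i)-x_i^2/2+26)$. Each summand is at least $1$ and grows quadratically. For $\lambda\in[0,1]$, the loss $\mathcal L^0_\lambda=\frac12\|x-y\|^2+\lambda R_0$ is $\nu\varepsilon$-strongly convex.

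**The wells.** Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(x)=x$ on $[-3,3]$, and $\psi=7/2$ on $[4,\infty)$. We apply it to vectors coordinatewise. Let $\Gamma=(a\mathbb Z\cap[-7/2,7/2])^n$.

An integer vector of squared norm at most an integer $q$ is a sum of $q$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. So any ball of radius $2\rho$ contains at most
$$(2n+1)^{(4\rho/a)^2}=(2n+1)^{256\nu k}\le2^{k/8}\tag{10}$$
points of $\Gamma$, provided $c_0$ is small.

Mark each point of $\Gamma$ independently with probability $2^{-k/4}$. Call a mark *isolated* if no other mark is within distance $2\rho$. Let $b:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Define
$$R(x)=R_0(x)-d\sum_{z\text{ an isolated mark}}b\big(\|\psi(x)-z\|^2/\rho^2\big).$$
The wells have disjoint supports, so $R_0-d\le R\le R_0$. The derivatives of the coordinatewise map $\psi$ have dimension-free operator norms. For $j\le4$, the chain rule therefore bounds the $j$th derivative of a well by $Cd\rho^{-j}\le C$. Thus $R$ has unit scale.

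**Proof of (i).** Every global minimizer $x$ satisfies $\mathcal L^0_\lambda(x)\le\min\mathcal L^0_\lambda+d$. By strong convexity, its distance to the minimizer of $\mathcal L^0_\lambda$ is at most $\sqrt{2d/(\nu\varepsilon)}=\rho/(2\nu)\le J/2$.

**The minimizers lie in wells.** The minimizer $x^0$ of $\mathcal L^0_1$ solves $\Phi'(x^0_i)=y_i$. Put
$$S=\{i:|x^0_i|\le2\},\qquad S'=\{i:2<|x^0_i|<4\}.$$
We have $\Phi'(2)\in[\varepsilon,2\varepsilon]$ and $\Phi'(4)-\Phi'(2)=2\nu\varepsilon$. Hence $0.7\varepsilon\le\mathbb P(i\in S)\le1.6\varepsilon$ and $\mathbb P(i\in S')\le1.6\nu\varepsilon$. With probability $1-o(1)$, we have $k/2\le|S|\le2k$ and $|S'|\le2\nu k$. Fix such a $y$.

For each $i\in S$, replace $x^0_i$ by either $a\lfloor x^0_i/a\rfloor$ or $a\lfloor x^0_i/a\rfloor+a$. Each of the resulting $2^{|S|}$ points $x$ satisfies
$$\mathcal L^0_1(x)\le\min\mathcal L^0_1+\varepsilon a^2|S|/2\le\min\mathcal L^0_1+d/2.$$
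Round $\psi(x)$ to a point $z(x)\in\Gamma$. Only coordinates in $S'$ change, so $\|\psi(x)-z(x)\|\le a\sqrt{2\nu k}\le\rho/2$.

The points $z(x)$ are distinct, so one of them is marked with probability at least $1-\exp(-2^{k/4})$. By (10), the first marked one in a fixed order is isolated with conditional probability at least $1-2^{-k/8}$. In that case,
$$\min\mathcal L_{\rm MAP}(\cdot\,;1)\le\min\mathcal L^0_1-d/2.$$
Every global minimizer $x^*$ then lies in a well, so $\psi(x^*)$ is within $\rho$ of a mark.

**Proof of (ii).** Run the algorithm on $R_0$ for $Q\le2^{k/16}$ queries. Its queries and output are independent of the marks. By (10), with probability at least $1-(Q+1)2^{-k/8}$, none of their images under $\psi$ is within $2\rho$ of a mark. The run on $R$ is then identical. Since $\psi$ is $1$-Lipschitz, the output is at distance at least $\rho\ge\nu J/2$ from every global minimizer. Finally, $k=c_0^3nJ^2/\log^3n$. ∎

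## Appendix B. Alternative Amortized Optimization Across Jumps

This appendix gives Algorithm 2 and proves Theorem 3.6. By (6), we may assume that $J\le6D$. Put $\rho=J+\kappa^{-2}$.

### B.1 The Landscape Near an Almost Optimal Point

**Lemma B.1.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let $F=F_t$ and $\eta=M\rho^4$. Suppose that*
$$F(x)\le\min F+\eta,\qquad\|\nabla F(x)\|\le M\rho^3,\qquad H:=\nabla^2F(x)\succeq0.$$
*Put $\bar H=H+M\rho^2I$ and $E=\{u:\|u\|_{\bar H}\le2C_1\sqrt M\rho^2\}$.*

*(a) If $\|u\|\le\rho$ and $F(x+u)\le\min F+\eta$, then $u\in\frac12E$.*

*(b) For $u\in E$, we have $\nabla^2F(x+u)\succeq\frac12H-C_2M\rho^2I$.*

*Proof.* (a) Let $q$ be the cubic Taylor polynomial at $0$ of $a\mapsto F(x+au)-\min F$. The Taylor error on $[-1,2]$ is at most $\eta$. So $q\ge-\eta$ there, and $|q(0)|,|q(1)|\le2\eta$. Write
$$q(a)=(1-a)q(0)+aq(1)+a(1-a)\ell(a)$$
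with $\ell$ affine. Evaluating at $-1$, $2$ and $1/2$ gives $\ell(-1),\ell(2)\le C\eta$ and $\ell(1/2)\ge-C\eta$. Since $\ell(1/2)$ is the average of $\ell(-1)$ and $\ell(2)$, both coefficients of $\ell$ are $O(\eta)$. Thus $\|u\|_H^2=q''(0)=O(\eta)$, and so $\|u\|_{\bar H}^2=O(\eta)$.

(b) Let $T=\nabla^3F(x)$. For a unit vector $v$, put $a=\|v\|_{\bar H}/\sqrt M\ge\rho$. From $F(x\pm av)\ge F(x)-\eta$ we obtain
$$\frac{a^3}6|T[v,v,v]|\le\eta+M\rho^3a+\frac{a^2}2\|v\|_{\bar H}^2+\frac{Ma^4}{24}\le3Ma^4.$$
By homogeneity, $|T[v,v,v]|\le18\sqrt M\|v\|_{\bar H}\|v\|^2$ for all $v$. Apply the identity
$$6T[u,v,v]=T[(u+v)^{\otimes3}]+T[(u-v)^{\otimes3}]-2T[u^{\otimes3}]$$
to unit vectors, and then rescale $u$. For unit $v$ and any $u$, this gives
$$|T[u,v,v]|\le C\sqrt M\big(\|u\|_{\bar H}+\|u\|\,\|v\|_{\bar H}\big).$$
If $u\in E$, then $\|u\|\le2C_1\rho$, so the right side is at most $\frac12\|v\|_H^2+CM\rho^2$. The remaining Taylor error in $v^\top\nabla^2F(x+u)v$ is at most $M\|u\|^2/2\le CM\rho^2$. ∎

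### B.2 The Algorithm

For a large absolute constant $C_0$, set
$$N=\lceil\kappa^{C_0}\rceil,\qquad h=\frac1N,\qquad t_j=\frac{j\bar t}N,\qquad\theta=4C_2M\rho^2,\qquad k=\Big\lceil26\,\theta D^2+\log_2\frac{8N}\delta\Big\rceil.$$
Write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute $C$ that does not depend on $C_0$. The quantities $\gamma,r_0,\rho,\theta,M$ and their reciprocals are all $\lesssim1$. Thus all the smallness conditions on $h$ used below hold when $C_0$ is large.

> **Search$(x)$**, for the current objective $F$
>
> 1. Let $W$ be the span of the eigenvectors of $\nabla^2F(x)$ with eigenvalue at most $\theta$. If $\dim W>k$, return nothing.
> 2. Take an $h$-net of $W\cap B_\rho$ with at most $(1+2\rho/h)^k$ points.
> 3. For each net point $a$ such that $E\cap(a+W^\perp)$ is nonempty, run $\lceil\kappa^C\log N\rceil$ projected gradient steps on $u\mapsto F(x+u)$ over this set. Return the resulting points $x+u$.

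**Lemma B.2.** *Let $x$ satisfy the hypotheses of Lemma B.1, with $\dim W\le k$. Let $z$ be a critical point of $F$ with $\|z-x\|\le\rho$ and $F(z)\le\min F+M\rho^4$. Then Search$(x)$ returns a point at distance $\lesssim h$ from $z$.*

*Proof.* By Lemma B.1(b), each problem in step 3 is $(\theta/4)$-strongly convex, so its minimizer is found to within $h$.

Replace the $W$-component of $z-x$ by a nearest net point, obtaining $z'-x$. Then $\|z'-z\|\le h$ and $\|\nabla F(z')\|\le3Lh$. By Lemma B.1(a), $z'-x\in E$. The minimizer $z''$ on the slice through $z'$ satisfies
$$0\ge F(z'')-F(z')\ge-3Lh\|z''-z'\|+\frac\theta8\|z''-z'\|^2.$$
Hence $\|z''-z'\|\le24Lh/\theta$. ∎

All gradient steps have size $1/(3L)$.

> **Algorithm 2** (continuation across jumps)
>
> Initialize a list with the starting point. For $j=0,\dots,N$, with $F=F_{t_j}$:
>
> 1. Apply $\lceil(6L/\gamma)\log N\rceil$ gradient steps to each point of the list. Let $v$ be the least resulting value of $F$. Move all these points to a queue, leaving the list empty.
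> 2. Call $x$ *admissible* if $\|\nabla F(x)\|\le\sqrt h$, $F(x)\le v+\sqrt h$ and $\nabla^2F(x)\succeq(\gamma/2)I$.
> 3. While the queue is nonempty, remove a point $x$. If $x$ is admissible and farther than $h^{1/4}$ from every point of the list, add it to the list and add the output of Search$(x)$ to the queue. Abort if the list exceeds $N^2$ points, or if it is empty at the end.
>
> Take any point of the final list, apply $\lceil(6L/\gamma)\log(1/\varepsilon)\rceil$ gradient steps on $F_{\bar t}$, and return it.

Search is called at most $(N+1)N^2$ times, and each call costs $\kappa^{O(k)}$ evaluations. Since $k=O(D^2MJ^2+\log\kappa)$, this gives the cost stated in Theorem 3.6. The other operations are eigendecompositions, projections onto ellipsoids and comparisons of distances.

### B.3 Proof of Theorem 3.6

Condition on $s$, which fixes the times $t_j$. By Lemma A.2(a,b) and Markov's inequality, each of the following fails with probability at most $\delta/4$.

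- **(E1)** For all $j$, $|Z_{t_j}(h^{1/4})|\le N^2$.
- **(E2)** For all $j$, every point of $Z_{t_j}(2\theta)$ has fewer than $k$ Hessian eigenvalues in $[0,2\theta]$.
- **(E3)** $X_{\bar t}$ is a single point and contains $Z_{\bar t}(h^{1/4})$.

Assume these three events and $\mathcal E$, and suppose that $\operatorname{diam}X_t\le J$ for $t\le\bar t$. We prove by induction that stage $j$ starts with a point within $r_0$ of $X_{t_j}$. This holds for $j=0$.

If it holds for $j$, the contraction in Section A.2 shows that step 1 produces a point within $h$ of some $p_0\in X_{t_j}$. In particular, $\min F\le v\le\min F+\sqrt h$.

**The list stays small.** Let $x$ be admissible. Then $F$ is $(\gamma/4)$-strongly convex on $x+B_{r_0/2}$. Its minimizer $z$ on this ball satisfies
$$\|z-x\|\le8\sqrt h/\gamma,\qquad F(z)\le\min F+2\sqrt h.$$
The point $z$ minimizes $F$ on $z+B_{r_0/4}$, so it is $(64\sqrt h/r_0^2)$-optimal. With (6), this gives $z\in Z_{t_j}(h^{1/4})$. Admissible points more than $h^{1/4}$ apart give different points $z$. By (E1), the list never exceeds $N^2$ points.

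**Future minimizers have admissible approximations.** Let $I=[t_j,t_{j+1}]$, or $I=\{\bar t\}$ if $j=N$. Put $\Gamma=\bigcup_{t\in I}X_t$. For $p\in\Gamma$, Lemma A.3(b) with $\mu=\gamma$ gives a point $z(p)\in Z_{t_j}(2\theta)$ such that
$$\|z(p)-p\|\lesssim h,\qquad F(z(p))\le F(p)\le\min F+6DVh.$$
By (5) and Theorem 3.4(i), $\nabla^2F(z(p))\succeq\frac34\gamma I$. Hence every point at distance $\lesssim h$ from $z(p)$ is admissible.

Say that $p$ is *found* if the list at the end of the stage has a point within $2h^{1/4}$ of $p$. If a point at distance $\lesssim h$ from $z(p)$ ever enters the queue, then $p$ is found. In particular, $p_0$ is found, so the algorithm does not abort.

**Neighbors of found points are found.** Suppose that $p$ is found through the list point $x$, and that $p'\in\Gamma$ satisfies $\|p'-p\|\le J+\kappa^{-2}/2$. Then $\|z(p')-x\|\le\rho$. Being admissible, $x$ satisfies the hypotheses of Lemma B.1.

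The Hessians at $x$ and $z(p)$ differ by at most $3L_3h^{1/4}\le\theta$. So (E2) gives $\dim W\le k$. By Lemma B.2, Search$(x)$ returns a point at distance $\lesssim h$ from $z(p')$. Thus $p'$ is found.

**All of $\Gamma$ is found.** We have shown that the found and unfound parts of $\Gamma$ are at distance greater than $J$. Each $X_t$ with $t\in I$ therefore lies entirely in one part. Limits of global minimizers are global minimizers, so by (6) the two corresponding sets of times are closed. They partition the interval $I$, and the first contains $t_j$. Hence the second is empty.

For $j<N$, the list now has a point within $2h^{1/4}\le r_0$ of $X_{t_{j+1}}$, which completes the induction. After stage $N$, the list is nonempty, and each of its points is within $8\sqrt h/\gamma\le r_0$ of $Z_{\bar t}(h^{1/4})$. By (E3), this set consists of the global minimizer alone. The final gradient steps return a point within $\varepsilon$ of it. ∎
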